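# Size and Bias of Models with a Prescribed Kernel Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Surface Optimization (PSO) explains underfitting and overfitting through the bandwidth of the model kernel. Its analysis assumes that the relative kernel lies between two envelopes, $e^{-\kappa d/h}$ and $e^{-d/h}$. We study what this assumption costs and what it guarantees, for the Euclidean distance $d$ on a cube of fixed dimension $n$.

For $h\le1$ and $\kappa=1+\varepsilon\le2$, the least number of parameters that can satisfy it is $\Theta(h^{-n}\varepsilon^{-2n/(n+2)})$, with no logarithmic gap. The construction gives relative-error feature maps of optimal dimension for all Matérn kernels of smoothness $0<\nu<1$. It also shows that the least Euclidean dimension into which $(\mathbb R^n,|x-y|^\nu)$ embeds with distortion $1+\varepsilon$ is $\Theta(\varepsilon^{-2n/(n+4\nu)})$. For the line with $\nu=1/2$, this replaces Kahane's bound $O(\varepsilon^{-1})$ by the optimal $\Theta(\varepsilon^{-2/3})$.

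We then show that a narrow bandwidth does not remove bias. Among linear models, the worst relative $L^2$ bias as $h\to0$ is of order $\kappa-1$ for $\kappa\le2$, and it tends to one as $\kappa$ grows. This floor applies to every PSO instance trained on the models we construct. The implied constants depend on $n$ and $\nu$.

## 1 Introduction

A gradient step at one training point changes a model at other points as well. The reach of this influence affects what the model can learn, and it is described by the model kernel $g(X,X')=\nabla_\theta f_\theta(X)^T\nabla_\theta f_\theta(X')$.

Kopitkov and Indelman (2019), cited below as KI, give this kernel a central role in their PSO framework for density and density-ratio estimation. In their Section 7.5 they assume that the relative kernel $r(X,X')=g(X,X')/g(X,X)$ satisfies
$$e^{-d(X,X')/h_{min}}\le r(X,X')\le e^{-d(X,X')/h_{max}}.$$
Their Spike Convergence theorem links a small $h_{max}$ to spikes at the training points. Their Change Difference theorem links a large $h_{min}$ to a rigid surface. They interpret the bandwidth as the control of the bias-variance trade-off, and design a compact architecture in order to narrow it. The precise relation between the kernel and the accuracy is left open.

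Two questions decide how far this program can go. How small can a model with a given bandwidth be? And can the two theorems be completed by a third, stating that a narrow bandwidth gives a small bias? We answer both for the Euclidean distance in fixed dimension. Our contributions are:

(a) We determine, up to a constant factor, the least number of parameters compatible with the bandwidth assumption.

(b) We construct finite feature maps of optimal dimension that preserve both a Matérn kernel with $0<\nu<1$ and its kernel distance to relative error $\varepsilon$, at all pairs of points of a cube.

(c) We deduce the optimal dependence on $\varepsilon$ of the dimension of near-isometric snowflake embeddings of $\mathbb R^n$.

(d) For every ratio $h_{max}/h_{min}>1$, we construct linear models whose bias stays bounded away from zero for every nonzero target as the bandwidth shrinks. An upper bound of the same order holds for all linear models and continuous targets.

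Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 state the results on size and on bias, and Section 6 concludes. The proofs are in Appendices A–C.

## 2 Related Work

### 2.1 Model Kernels and Finite Feature Maps

For neural networks, $g$ is the neural tangent kernel of Jacot et al. (2018). Exponential envelopes are natural for it, since on the sphere the infinite-width ReLU kernel and the Laplace kernel have the same function space (Geifman et al., 2020; Chen and Xu, 2021).

Random Fourier features (Rahimi and Recht, 2007) approximate a kernel with additive error. KI's assumption is stronger. Near the diagonal it requires relative accuracy of $1-r$, and far from it, relative accuracy of $\log r$.

Chen and Phillips (2017) obtained relative error for the Gaussian kernel distance. Cheng et al. (2023) showed that Fourier features fail at this for Laplace-type kernels, and gave a different reduction for finite point sets. Proposition 30 of arXiv:2612.50511 shows that no finite number of Fourier features gives relative error for any Matérn kernel with $\nu\le1$. Theorem 2 below shows that other finite feature maps do when $\nu<1$, and finds their optimal dimension.

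### 2.2 Snowflake Embeddings

Assouad (1983) embedded snowflakes of doubling spaces in finite dimension with bounded distortion. For distortion $1+\varepsilon$ on the line, Kahane (1981) obtained dimension $O(\varepsilon^{-1})$ when $\nu=1/2$, and Talagrand (1992) obtained $O_\nu(\varepsilon^{-2})$ for every $\nu$. Bartal et al. (2011) and Gottlieb and Krauthgamer (2015) treat doubling subsets of Euclidean space, with dimension polynomial in $1/\varepsilon$ and in the doubling dimension.

We know of no earlier matching bounds in $\varepsilon$, even for the line. We do not improve the dependence on $n$.

### 2.3 Borrowed Techniques

We expand the kernel in the multiwavelets of Alpert (1993), in the spirit of Benassi et al. (1997). Reusing coordinates across distant scales goes back to Assouad. We choose directions by Gluskin's (1989) argument based on Šidák's (1967) inequality. The gain of $N^{-1/2}$ from treating a coarse part exactly is familiar from zonoid approximation (Bourgain and Lindenstrauss, 1988; Matoušek, 1996). Our lower bound combines the Frobenius-norm rank argument (see Alon, 2009) with an eigenvalue bound of the type proved by Ball (1992).

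The new ingredient for the size bound is an assignment of directions that achieves the $N^{-1/2}$ gain at every location and every scale at once, without logarithmic loss.

## 3 Formulation

| Notation | Description |
|---|---|
| $\Omega=[0,1]^n$ | input space |
| $\phi(X)=\nabla_\theta f_\theta(X)$ | feature map at a fixed $\theta$, assumed nonzero |
| $g$, $r$ | model kernel and relative model kernel |
| $h=h_{max}$, $\kappa=h_{max}/h_{min}$ | bandwidth and envelope ratio |
| $c$, $C$, $O(\cdot)$, $\asymp$ | positive constants and bounds depending only on $n$ and $\nu$ |

We say that $\phi$ has **bandwidth $(h,\kappa)$** if
$$e^{-\kappa|X-X'|/h}\le r(X,X')\le e^{-|X-X'|/h}\qquad\text{for all }X,X'\in\Omega. \tag{1}$$
Every map $\phi$ into a Hilbert space is the feature map of the **linear model** $f_\theta=\langle\theta,\phi\rangle$. The dimension of that space is the number of parameters.

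For $0<\nu<1$, the Matérn kernel is
$$k(x)=k_\nu(x)=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t-|x|^2/4t}\,dt. \tag{2}$$
It satisfies $k(0)=1$, and $k_{1/2}(x)=e^{-|x|}$. A map $\phi:[0,R]^n\to\mathbb R^N$ is an **$\varepsilon$-approximation** of $k$ if, for all $x,y$,
$$\big|\langle\phi(x),\phi(y)\rangle-k(x-y)\big|\le\varepsilon\,k(x-y)\big(1-k(x-y)\big).$$
Such a map has unit norm and is continuous. It preserves both the kernel $k$ and the squared kernel distance $2(1-k)$ to relative error $\varepsilon$.

## 4 Model Size vs Kernel Bandwidth

**Theorem 1 (Parameter Count).** *Let $0<h\le1$, $\kappa>1$ and $\varepsilon=\min(1,\kappa-1)$. The least number of parameters of a model with bandwidth $(h,\kappa)$ is*
$$\asymp\; h^{-n}\,\varepsilon^{-2n/(n+2)}.$$

The factor $h^{-n}$ counts the regions that must move almost independently. The second factor is the price of bringing the two envelopes together. The theorem rests on the following statement about kernels.

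**Theorem 2 (Optimal Relative-Error Features).** *Let $0<\nu<1$, $R\ge1$ and $0<\varepsilon\le1$. The least $N$ for which $k_\nu$ has an $\varepsilon$-approximation $[0,R]^n\to\mathbb R^N$ is*
$$\asymp\; R^n\,\varepsilon^{-2n/(n+4\nu)}.$$

The exponent has a simple origin. Each wavelet in an expansion of the kernel is assigned a direction in a space of dimension about $L^n$ per unit cube. Wavelets within $L$ of their own widths from each other receive orthogonal directions. Those somewhat further apart receive directions with inner product about $L^{-n/2}$. For two points at distance $d$, the main interference comes from wavelets of width below $d/L$, and these carry a fraction $L^{-2\nu}$ of the squared distance. The relative error is therefore $L^{-n/2-2\nu}$.

Magnifying the construction around one point gives a geometric consequence.

**Corollary 3 (Optimal Snowflake Dimension).** *Let $0<\nu<1$ and $0<\varepsilon\le1$. The least $N$ for which some $f:\mathbb R^n\to\mathbb R^N$ satisfies*
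$$|x-y|^\nu\le|f(x)-f(y)|\le(1+\varepsilon)|x-y|^\nu\qquad\text{for all }x,y$$
*is $\asymp\varepsilon^{-2n/(n+4\nu)}$.*

The upper bound of Theorem 2 is proved in Appendix A. The other claims of this section are proved in Appendix B.

**Remark.** Condition (1) forces $\phi$ to be nowhere differentiable, because the increments of $\phi/|\phi|$ are at least of order $\sqrt{|X-X'|/h}$ at short distances. A piecewise smooth network can thus satisfy (1) only above some resolution. The lower bound of Theorem 1 still applies if (1) holds on one grid of spacing $\asymp h\varepsilon^{2/(n+2)}$, since its proof uses no other points. The models that attain the bound are linear, with Hölder features.

## 5 Model Bias vs Kernel Bandwidth

For a linear model and a target $f^*$, define
$$\operatorname{bias}(\phi,f^*)=\inf_\theta\|\langle\theta,\phi\rangle-f^*\|,$$
where $\|\cdot\|$ is the norm of $L^2(\Omega)$.

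**Theorem 4 (Bias Floor).** *Fix $\kappa>1$.*

1. *For every family $\phi_h$ of bandwidth $(h,\kappa)$ and every continuous $f^*$,*
$$\limsup_{h\to0}\operatorname{bias}(\phi_h,f^*)\le\frac{\kappa^n-1}{\kappa^n+1}\,\|f^*\|.$$
2. *There is a family $\phi_h$ of bandwidth $(h,\kappa)$, with at most $C(n,\kappa)h^{-n}$ parameters, such that for every $f^*\in L^2(\Omega)$,*
$$\liminf_{h\to0}\operatorname{bias}(\phi_h,f^*)\ge b(\kappa)\,\|f^*\|,\qquad b(\kappa)=\max\big\{c\min(1,\kappa-1),\;1-C\kappa^{-n/2}\big\}.$$

The proof is in Appendix C. For $\kappa\le2$ both bounds are of order $\kappa-1$. In particular, (1) guarantees vanishing bias exactly when $\kappa=1$. For a large fixed $\kappa$, a model of arbitrarily narrow bandwidth can be barely better than the zero function on every fixed target.

The construction imposes one linear relation on the surface in each cell of width about $h$. The relation is invisible in the envelopes (1), but every nonzero constant violates it. A fixed target is nearly constant on small cells, so shrinking the cells does not help.

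**Corollary 5 (Floor for PSO).** *Let $\mathbb P^U$ and $\mathbb P^D$ be positive continuous densities on $\Omega$. Estimate $\log\mathbb P^U$ by $\hat f_h=\log\mathbb P^D+\langle\theta_h,\phi_h\rangle$, with $\phi_h$ from part 2 of Theorem 4 and any choice of $\theta_h$. Then KI's error $LSQR=\int\mathbb P^U(\hat f_h-\log\mathbb P^U)^2$ satisfies*
$$\liminf_{h\to0}LSQR\ge b(\kappa)^2\,\min\mathbb P^U\,\big\|\log(\mathbb P^U/\mathbb P^D)\big\|^2.$$

This is part 2 applied to $f^*=\log(\mathbb P^U/\mathbb P^D)$. It holds for any magnitude functions, sample sizes and training time. It does not contradict KI's two theorems, but it shows that they cannot be extended to a consistency theorem under (1) alone.

## 6 Conclusions and Future Work

In fixed dimension, the bandwidth assumption has a parameter cost that we determined up to constants. The bias guarantee that it gives for linear models, as the bandwidth shrinks, is set by the ratio $h_{max}/h_{min}$.

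Three questions remain. We did not track the dependence of the constants on $n$. We did not treat non-Euclidean distances, which KI also allow. Finally, for large $\kappa$ the gap between the worst relative bias and one lies between the orders $\kappa^{-n}$ and $\kappa^{-n/2}$, and we did not determine its exponent.

## Appendix A. Proof of the Upper Bound in Theorem 2

### A.1 Preliminaries

Let $\mathcal K_\lambda(x)=\int_0^\infty t^{\lambda-1}e^{-t-|x|^2/4t}dt=2(|x|/2)^\lambda K_\lambda(|x|)$, where $K_\lambda$ is the modified Bessel function. For $\lambda>-n/2$, its Fourier transform is a positive multiple of $(1+|\xi|^2)^{-\lambda-n/2}$.

Put $s=\nu+n/2$ and $\mu=(s-n)/2<1/2$. A suitable positive multiple $G$ of $\mathcal K_\mu$ is then radial, decreasing and square integrable, and $G*G=k$. With $W(x)=(1+|x|)^{\mu-1/2}e^{-|x|}$, we have three standard facts.

- **(F1)** $1-k(x)\asymp\min(1,|x|)^{2\nu}$, and $(1-k(x))/|x|^{2\nu}$ increases to a finite limit $c_\nu$ as $|x|\downarrow0$.
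- **(F2)** $|\nabla^jG(x)|\le C_j|x|^{s-n-j}$ for $j\ge1$ and $x\ne0$.
- **(F3)** $k(x)\asymp(1+|x|)^{\nu-1/2}e^{-|x|}$ and $W\le CG$ everywhere. Also $|\nabla^jG|\le C_jW$ on $|x|\ge1$ for $j\ge0$.

For (F1), substitute $t=u|x|^2$ in (2). For (F2), integrate the bound $|\nabla^je^{-|x|^2/4t}|\le C_jt^{-j/2}e^{-|x|^2/8t}$. For (F3), use $\partial_i\mathcal K_\lambda=-\frac{x_i}2\mathcal K_{\lambda-1}$ and $K_\lambda(u)\sim\sqrt{\pi/2u}\,e^{-u}$.

Fix $0<\gamma\le\nu$ such that $\alpha=\nu+2\gamma<\min(1,s)$. Put $\tau=\gamma/4$ and $M=\lceil(n+3)/\gamma\rceil$.

**Wavelets.** Let $U$ be a closed unit cube of the integer grid, with center $z_U$. Write $W_U(x)=W(x-z_U)$ and $\Phi_U(x)=G(x-\cdot)|_U\in L^2(U)$. Then
$$\sum_U\langle\Phi_U(x),\Phi_U(y)\rangle=k(x-y). \tag{3}$$

For a dyadic cube $Q\subseteq U$, let $\mathcal P_Q$ be the polynomials of degree at most $M$ on $Q$. Choose an orthonormal basis of the orthogonal complement of $\mathcal P_Q$ in the sum of the spaces $\mathcal P_{Q'}$ over the children $Q'$ of $Q$. We call the basis elements wavelets.

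A wavelet $e_a$ belongs to a cube with side $\ell_a$ and center $z_a$. It is orthogonal to polynomials of degree at most $M$, and $\|e_a\|_\infty\le C\ell_a^{-n/2}$. Each cube has at most $C$ wavelets. Together, the wavelets form an orthonormal basis of $L^2(U)\ominus\mathcal P_U$. Put $c_a(x)=\langle\Phi_U(x),e_a\rangle$.

**Envelope.** Given $x,y\in\mathbb R^n$, let $d=\min(1,|x-y|)$, or $d=1$ if $x=y$. Let $x^*,y^*$ be their nearest points in $U$, so that $|x^*-y^*|\le\sqrt n\,d$. For a dyadic side $\ell\le1$, define
$$T(\ell)=\begin{cases}d/\ell,&\ell\le d,\\ \min(\ell/d,\,1/\ell),&\ell>d,\end{cases}\qquad \omega(\ell)=\begin{cases}T(\ell)^{-\nu},&\ell\le d,\\ T(\ell)^{-\gamma},&\ell>d.\end{cases}$$
Note that $T\ge1$ and $\ell^\nu\le\omega(\ell)\le T(\ell)^{-\gamma}$. Finally, put
$$\rho_a=1+\operatorname{dist}(z_a,\{x^*,y^*\})/\ell_a,\qquad m_a=\omega(\ell_a)\,\rho_a^{-n-3}.$$

### A.2 Lemmata

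**Lemma 6 (Coefficients).** *We have $|c_a(x)|\le CW_U(x)m_a$ and $|c_a(y)|\le CW_U(y)m_a$. If $0<|x-y|\le1$, then also $|c_a(x)-c_a(y)|\le CW_U(x)\,d^\nu m_a$.*

*Proof.* Write $\ell=\ell_a$. Since $-n<s-n-\alpha<0$, (F2) gives, for $0<|v|\le|v'|$,
$$|G(v)-G(v')|\le C|v|^{s-n-\alpha}\int_{|v|}^{|v'|}u^{\alpha-1}du\le C|v|^{s-n-\alpha}|v-v'|^\alpha.$$
The integral of $|v|^{s-n-\alpha}$ over any cube of side $\ell$ is at most $C\ell^{s-\alpha}$. Hence, for all $x,y$,
$$|c_a(x)-c_a(y)|\le C\ell^\nu(|x-y|/\ell)^\alpha. \tag{4}$$

If $|x-z_a|\ge\sqrt n\,\ell$, subtract from $G(x-\cdot)$ its Taylor polynomial of degree $M$ at $z_a$. By (F2), this gives $|c_a(x)|\le C\ell^{n/2+M+1}|x-z_a|^{s-n-M-1}$. For closer $x$, use (4) to compare with a point at distance $\sqrt n\,\ell$ from $z_a$. Thus, for all $x$,
$$|c_a(x)|\le C\ell^\nu(1+|x-z_a|/\ell)^{-M}\le C\ell^\nu\rho_a^{-M}, \tag{5}$$
where the last step uses $|x^*-z_a|\le|x-z_a|$. The same holds for $y$.

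Suppose that $\operatorname{dist}(x,U)\le2$. Then $W_U(x)\ge c$, and (5) gives the bound on $c_a(x)$. It also gives the bound on the increment when $\ell\le d$. When $\ell>d$, take the geometric mean of (4) and (5), with weights $1-\gamma/\alpha$ and $\gamma/\alpha$. The increment is then at most $Cd^\nu(d/\ell)^\gamma\rho_a^{-n-3}$, as required.

Suppose that $\operatorname{dist}(x,U)>2$. The Taylor argument with (F3) gives $|c_a|+|\nabla c_a|\le C\ell^{M+1}W_U(x)$ on the unit ball around $x$. Since $\rho_a\le C/\ell$, we have $\ell^{M+1}\le C\ell^\nu\rho_a^{-n-3}\le Cm_a$, and both bounds follow. The bound on $c_a(y)$ is symmetric. ∎

Enumerate the wavelets of $U$ by nonincreasing side, and write $a\prec b$ if $a$ comes first. For $a\prec b$, define
$$\Delta_{ab}=\Big(1+\frac{|z_a-z_b|}{\ell_a}\Big)\min\Big(\frac{\ell_a}{\ell_b},\frac1{\ell_a}\Big)^{\tau}.$$
Let $\Theta(t)=t^\nu$ for $t>1$, and $\Theta(t)=0$ for $0\le t\le1$.

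**Lemma 7 (Directions).** *For every $L\ge1$ there are unit vectors $v_a$, in a space of dimension at most $CL^n$, such that*
$$|\langle v_a,v_b\rangle|\le CL^{-n/2}\,\Theta(\Delta_{ab}/L)\qquad\text{for all }a\prec b.$$

*Proof.* Fix $b$. For each $i\ge0$, the minimum in $\Delta_{ab}$ equals $2^i$ for at most two sides $\ell_a$. Each such side contributes at most $C(t2^{-\tau i})^n$ wavelets with $\Delta_{ab}\le t$. Therefore
$$\#\{a\prec b:\Delta_{ab}\le t\}\le C_0t^n.$$
Call $a\prec b$ *near* if $\Delta_{ab}\le L$, and *far* otherwise. For far $a$, put $\lambda_a=(\Delta_{ab}/L)^\nu>1$. Summing over dyadic shells,
$$\sum_{a\text{ far}}e^{-\lambda_a^2/2}\le\sum_{j\ge0}C_0(2^{j+1}L)^ne^{-4^{j\nu}/2}= C_1L^n.$$

Let $N_1=\lceil2C_1L^n\rceil+1$, and work in dimension $\lfloor C_0L^n\rfloor+N_1$. Suppose that $v_a$ has been chosen for all $a\prec b$. Let $\xi$ be a standard Gaussian vector in an $N_1$-dimensional subspace orthogonal to all near $v_a$.

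Šidák's inequality states that any centered Gaussian vector $(Z_i)$ satisfies $\Pr(|Z_i|\le\lambda_i\ \forall i)\ge\prod_i\Pr(|Z_i|\le\lambda_i)$. Since $1-p\ge e^{-2p}$ for $0\le p\le e^{-1/2}$, it gives
$$\Pr\big(|\langle\xi,v_a\rangle|\le\lambda_a\text{ for all far }a\big)\ge\prod_{a\text{ far}}\big(1-e^{-\lambda_a^2/2}\big)\ge e^{-2C_1L^n}>e^{-N_1}.$$
The Chernoff bound gives $\Pr(|\xi|^2\le e^{-3}N_1)\le e^{-N_1}$. So some $\xi$ meets all the constraints and has $|\xi|^2>e^{-3}N_1$. Take $v_b=\xi/|\xi|$. ∎

**Lemma 8 (Interference).** *For all $x,y$ and $L\ge1$, we have $\sum_{a\prec b}m_am_b\,\Theta(\Delta_{ab}/L)\le CL^{-2\nu}$.*

*Proof.* From $|z_a-z_b|\le\ell_a\rho_a+\sqrt n\,d+\ell_b\rho_b$ and $\ell_b\le\ell_a$, we get
$$1+|z_a-z_b|/\ell_a\le C\rho_a\rho_b\max(1,d/\ell_a).$$
Group the wavelets by their side and by the power of two $p\ge1$ with $p\le\rho_a<2p$. Each group has at most $Cp^n$ members. As $\Theta$ is nondecreasing, the sum is at most $C\sum_{p,p'}(pp')^{-3}S(Cpp'/L)$, where
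$$S(A)=\sum_{\ell\ge\ell'}\omega(\ell)\,\omega(\ell')\,\Theta\Big(A\max(1,d/\ell)\min(\ell/\ell',1/\ell)^\tau\Big).$$
Since $2\nu<3$, it suffices to prove $S(A)\le CA^{2\nu}$ for every $A>0$.

*Terms with $\ell\le d$.* Put $u=d/\ell$ and $q=\ell/\ell'$, so that $\omega(\ell)\omega(\ell')=u^{-2\nu}q^{-\nu}$. For fixed $q$, the sum over $u$ is geometric:
$$\sum_uu^{-2\nu}\Theta(Aq^\tau u)=(Aq^\tau)^\nu\sum_{u>1/(Aq^\tau)}u^{-\nu}\le C(Aq^\tau)^{2\nu}.$$
The remaining sum $\sum_qq^{2\nu\tau-\nu}$ over powers of two converges, because $\tau<1/2$.

*Terms with $\ell>d$.* Here $\min(\ell/\ell',1/\ell)\le T(\ell)T(\ell')$. This is clear if $T(\ell)=1/\ell$ or $T(\ell')=1/\ell'$. Otherwise it follows from $T(\ell)=\ell/d$ and $T(\ell')\ge d/\ell'$. Using $\Theta(t)\le t^{2\nu}$ and $2\nu\tau\le\gamma/2$, these terms total at most
$$A^{2\nu}\Big(\sum_\ell T(\ell)^{-\gamma/2}\Big)^2\le CA^{2\nu}.\qquad∎$$

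**Lemma 9 (Single Cube).** *Let $L>0$ and $\epsilon=L^{-n/2-2\nu}$. There is a map $\phi_U$ from $\mathbb R^n$ into a space of dimension at most $CL^n$ such that*
$$E_U(x,y)=\langle\phi_U(x),\phi_U(y)\rangle-\langle\Phi_U(x),\Phi_U(y)\rangle$$
*satisfies $|E_U(x,y)|\le C\epsilon W_U(x)W_U(y)$. Moreover, for $d=|x-y|\le1$,*
$$|E_U(x,x)-2E_U(x,y)+E_U(y,y)|\le C\epsilon d^{2\nu}W_U(x)^2,$$
$$|E_U(x,x)-E_U(y,y)|\le C\epsilon d^{\nu}W_U(x)^2.$$

*Proof.* For $L\ge1$, let $\phi_U(x)$ be the direct sum of the projection of $\Phi_U(x)$ on $\mathcal P_U$ and the vector $\sum_ac_a(x)v_a$. The series converges absolutely by (5). Parseval's identity gives $E_U(x,y)=B(c(x),c(y))$, for the symmetric bilinear form
$$B(c,c')=\sum_{a\ne b}c_ac'_b\langle v_a,v_b\rangle.$$
The other two expressions are $B(c(x)-c(y),c(x)-c(y))$ and $B(c(x)-c(y),c(x)+c(y))$. Lemmas 6–8 bound all three, since $W_U(y)\asymp W_U(x)$ when $|x-y|\le1$.

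For $L<1$, take the zero-dimensional map. As $\epsilon>1$, it suffices that $\|\Phi_U(x)\|\le CW_U(x)$ and $\|\Phi_U(x)-\Phi_U(y)\|\le Cd^\nu W_U(x)$. These follow from (3) and (F1) when $\operatorname{dist}(x,U)\le2$, and from (F3) otherwise. ∎

**Lemma 10 (Normalization).** *Let $\epsilon\le1/2$, and write $k=k(x-y)$. Suppose that $|\langle\psi(x),\psi(y)\rangle-k|\le\epsilon k$ on $[0,R]^n$. Suppose also that, for $d=|x-y|\le1$,*
$$\big||\psi(x)-\psi(y)|^2-2(1-k)\big|\le\epsilon d^{2\nu},\qquad\big(|\psi(x)|^2-|\psi(y)|^2\big)^2\le\epsilon d^{2\nu}.$$
*Then $\psi/|\psi|$ is a $C\epsilon$-approximation of $k$.*

*Proof.* Let $\bar g$ be the kernel of $\psi/|\psi|$. Since $\big||\psi|^2-1\big|\le\epsilon$, we have $\bar g=(1+O(\epsilon))k$. This suffices for $d\ge1$, where $1-k\ge c$. For $d\le1$ we have $k\ge c$, and we use the identity
$$2(1-\bar g)\,|\psi(x)||\psi(y)|=|\psi(x)-\psi(y)|^2-\big(|\psi(x)|-|\psi(y)|\big)^2. \tag{6}$$
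With (F1), it gives $1-\bar g=(1+O(\epsilon))(1-k)$. ∎

### A.3 Proof of Theorem

Let $L\ge1$ and $\epsilon=L^{-n/2-2\nu}$. Apply Lemma 9 to every unit cube of $\mathbb R^n$, with the parameter $L_U=L(1+|z_U|/R)^{-2}$. Put $\psi=\bigoplus_U\phi_U$. Its dimension is at most $C\sum_UL_U^n\le CR^nL^n$.

We claim that, for $x,y\in[0,R]^n$,
$$\sum_U(1+|z_U|/R)^{n+4\nu}\,W_U(x)W_U(y)\le Ck(x-y). \tag{7}$$
The cubes with $|z_U|\le4\sqrt nR$ contribute at most $C(W*W)(x-y)\le C(G*G)(x-y)$. For the other cubes, $W_U(x)W_U(y)\le e^{-3|z_U|/2}$. They therefore contribute at most $Ce^{-4\sqrt nR}$, which is at most $Ck(x-y)$ by (F3). This proves (7).

Sum the bounds of Lemma 9 over $U$, using (3) and (7). The hypotheses of Lemma 10 then hold with $C\epsilon$ in place of $\epsilon$. Choosing $\epsilon=c\varepsilon$ gives an $\varepsilon$-approximation of dimension at most $CR^n\varepsilon^{-2n/(n+4\nu)}$. ∎

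## Appendix B. Lower Bounds and Proofs of Theorem 1 and Corollary 3

### B.1 Lemmata

Let $K_t$ be the matrix $(e^{-|x-y|^2/4t})$ on a finite subset of $\delta\mathbb Z^n$. It is positive semidefinite. By diagonal dominance, there is $t_0=t_0(n)>0$ such that
$$K_t\succeq\tfrac12I\qquad\text{for }t\le t_0\delta^2. \tag{8}$$
We also use that $\|E\|_F^2\ge\sum_i(w_i^TEw_i)^2$ for any matrix $E$ and orthonormal vectors $w_i$.

**Lemma 11 (Rank).** *Let $0<\varepsilon\le1$. Suppose that a unit-norm map $\phi:[0,R]^n\to\mathbb R^N$ has a kernel $g$ with $|g(x,y)-k(x-y)|\le C\varepsilon e^{-|x-y|/2}$. Then $N\ge cR^n\varepsilon^{-2n/(n+4\nu)}$.*

*Proof.* Restrict $g$ and $k$ to $\delta\mathbb Z^n\cap[0,R]^n$, which has $J\ge(R/\delta)^n$ points. By (2) and (8), the matrix of $k$ is at least $c\min(1,\delta)^{2\nu}I$. The matrix of $g$ has a null space of dimension at least $J-N$, and the two matrices have equal diagonals. Hence
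$$c\,(J-N)\min(1,\delta)^{4\nu}\le\|g-k\|_F^2\le C\varepsilon^2J\sum_{j\in\mathbb Z^n\setminus\{0\}}e^{-\delta|j|}\le C\varepsilon^2J\delta^{-n}.$$
Take $\delta=A\varepsilon^{2/(n+4\nu)}$ with $A\ge1$. Then $1-N/J\le CA^{-n}$, which is at most $1/2$ for a large constant $A$. ∎

### B.2 Proofs of the Statements

**Lower bound in Theorem 2.** By (F3), $k(x)\le Ce^{-|x|/2}$, so Lemma 11 applies. ∎

**Theorem 1.** Take $\nu=1/2$. Suppose that $\phi$ has bandwidth $(h,\kappa)$. The kernel of $\phi/|\phi|$ is $\bar g=\sqrt{r(X,X')r(X',X)}$, which also satisfies (1). In the coordinates $x=X/h$, with $d=|x-y|$,
$$0\le e^{-d}-\bar g\le e^{-d}\min\big(1,(\kappa-1)d\big)\le\varepsilon e^{-d/2}.$$
Lemma 11 with $R=1/h$ gives the lower bound.

Conversely, take an $\varepsilon/8$-approximation $\phi$ on $[0,R]^n$, where $R=1/((1-\varepsilon/4)h)$. Since $1-k\le\min(1,d)$, its kernel satisfies $|\log(g/k)|\le\varepsilon d/4$. So $X\mapsto\phi(RX)$ satisfies (1) with the ratio $\frac{1+\varepsilon/4}{1-\varepsilon/4}\le1+\varepsilon\le\kappa$. Theorem 2 bounds its dimension. ∎

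**Corollary 3.** Take an $\varepsilon/2$-approximation $\phi$ on $[0,1]^n$, and let $x_0$ be the center of the cube. By (F1), the maps
$$f_t(x)=\frac{\phi(x_0+tx)-\phi(x_0)}{\sqrt{2c_\nu}\,t^\nu}$$
are uniformly Hölder and vanish at $0$. Their domains exhaust $\mathbb R^n$ as $t\to0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. Its limit satisfies $|f(x)-f(y)|^2/|x-y|^{2\nu}\in[1-\varepsilon/2,1+\varepsilon/2]$. Rescaling $f$ gives the upper bound.

For the lower bound, let $\delta=A\varepsilon^{2/(n+4\nu)}$ with a large constant $A$. If $\delta>1$, then $N\ge1$ suffices. Otherwise, use the $J\asymp\delta^{-n}$ points of $\delta\mathbb Z^n\cap[0,1]^n$.

The vectors $w$ with $\sum_xw_x=0$ and $\sum_xw_xf(x)=0$ form a space of dimension at least $J-N-1$. On it, the quadratic form of the matrix $(|f(x)-f(y)|^2)$ vanishes. Since $|x|^{2\nu}=c\int_0^\infty t^{\nu-1}(1-e^{-|x|^2/4t})dt$, (8) shows that the form of $(|x-y|^{2\nu})$ is at most $-c\delta^{2\nu}|w|^2$ there. The entries of the two matrices differ by $O(\varepsilon)$, so
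$$c\,(J-N-1)\,\delta^{4\nu}\le C\varepsilon^2J^2.$$
For large $A$, this gives $N+1\ge J/2$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Proof of Part 1

Condition (1) makes $\phi_h$ continuous. Indeed, as $X'\to X$, the normalized kernel tends to one, and so does $|\phi_h(X')|^2/|\phi_h(X)|^2=r(X,X')/r(X',X)$.

Let $I_h=\int_{\mathbb R^n}e^{-|v|/h}dv$. Since $r(Y,X)$ is linear in $\phi_h(X)$, the model contains the function
$$f_h(X)=\frac{2}{(1+\kappa^{-n})I_h}\int_\Omega r(Y,X)f^*(Y)\,dY.$$
For interior $X$, the measure $I_h^{-1}r(Y,X)\,dY$ concentrates at $X$ as $h\to0$, and its mass lies in $[\kappa^{-n}-o(1),1]$. Hence
$$\limsup_{h\to0}|f_h(X)-f^*(X)|\le\frac{\kappa^n-1}{\kappa^n+1}|f^*(X)|.$$
As $|f_h|\le2\max|f^*|$, the reverse Fatou lemma completes the proof. ∎

### C.2 Lemmata

From here on, $k(x)=e^{-|x|}$ and $d=|x-y|$. Let $\phi$ be a continuous unit-norm map on $[0,R]^n$. Let $U$ range over the cubes of a grid of side $D$ that lie in $[0,R]^n$.

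Suppose that $F_U$ and $\chi_U$ are bounded functions supported in $U$, with $\chi_U$ continuous on $\mathbb R^n$ and $\int F_U\chi_U=-1$. Define
$$w_U=\int F_U\phi,\qquad\zeta=\sum_U\chi_Uw_U,\qquad\psi=\phi+\zeta,\qquad H_U=F_U|\psi|.$$
Both constructions below have $|\zeta|\le1/2$. Expanding $|\psi|^2=1+2\langle\phi,\zeta\rangle+|\zeta|^2$ then gives
$$\big||\psi(x)|^2-|\psi(y)|^2\big|\le3|\zeta(x)-\zeta(y)|+2\sup|\zeta|\cdot|\phi(x)-\phi(y)|. \tag{9}$$

**Lemma 12 (Tied Cells).** *Suppose that $\int H_U\ge b\,|U|^{1/2}\|H_U\|_2$ for all $U$, with $b\ge0$. Let $\Pi$ average a function over each $U$ and set it to zero elsewhere. Then every $f=\langle\theta,\psi/|\psi|\rangle$ satisfies*
$$\|f-f^*\|_2\ge b\|\Pi f^*\|_2-\|f^*-\Pi f^*\|_2.$$

*Proof.* We have $\int F_U\psi=w_U-w_U=0$, so $\int H_Uf=0$. For a constant $t$, Cauchy–Schwarz gives $|t|\int H_U\le\|H_U\|_2\|f-t\|_{L^2(U)}$. Squaring and summing over $U$ yields $\|f-\Pi f^*\|_2\ge b\|\Pi f^*\|_2$. ∎

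After rescaling to $\Omega$, the cubes below have side $O(h)$, so $\Pi f^*\to f^*$ in $L^2$. Also, $\psi$ has the same dimension as $\phi$, which Theorem 2 bounds by $C(n,\kappa)h^{-n}$. It remains to obtain (1) and the hypothesis of Lemma 12, for each of the two terms in $b(\kappa)$.

### C.3 Proof of Part 2 with $b=c\min(1,\kappa-1)$

Let $D=1$, let $\beta>0$ be small, and let $\phi$ be a $\beta^2$-approximation. Fix a nonzero smooth function $\chi$ supported in $(-\frac12,\frac12)^n$. Let $\chi_U$ be the translate to $U$ of $\beta^2\partial_1^2[\chi(x)\cos(x_1/\beta)]$, normalized so that $\|\chi_U\|_2=1$. For small $\beta$ the normalizing factor is $\asymp1$, and
$$\int\chi_U=0,\qquad|\chi_U|\le C,\qquad|\chi_U(x)-\chi_U(y)|\le C\min(1,d/\beta).$$
Take $F_U=\beta1_U-\chi_U$, so that $\int F_U\chi_U=-1$.

*The vectors $w_U$.* The distribution $\partial_1^2k$ is a measure. It equals $k-2\delta_0$ for $n=1$, and has density bounded by $(1+1/|x|)e^{-|x|}$ for $n\ge2$. Hence $|k*\chi_U(y)|\le C\beta^2e^{-|y-z_U|}$.

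Put $q_U=k*1_U$. This function is 1-Lipschitz, and it is at most $\int_{-1/2}^{1/2}e^{-|t|}dt<0.8$. We obtain
$$\langle w_U,\phi(y)\rangle=\beta q_U(y)+O(\beta^2)e^{-|y-z_U|}. \tag{10}$$
Integrate (10) against $F_{U'}$, and use $\int\chi_{U'}q_U=\int_Uk*\chi_{U'}$. This gives $\langle w_U,w_{U'}\rangle=O(\beta^2)e^{-|z_U-z_{U'}|}$. In particular, $|\zeta|\le C\beta$ and $\langle\psi(x),\psi(y)\rangle=(1+O(\beta))k(x-y)$.

*The bandwidth.* Let $d\le1$. At most two cubes contribute to $\zeta(x)-\zeta(y)$, so
$$|\zeta(x)-\zeta(y)|^2\le C\beta^2\min(1,d/\beta)^2\le C\beta d.$$
By (10),
$$|\langle\zeta(x)-\zeta(y),\phi(x)-\phi(y)\rangle|\le C\min(1,d/\beta)(\beta d+\beta^2)\le C\beta d.$$
Together with (9), these bounds verify the hypotheses of Lemma 10 with $\epsilon=C\beta$. Take $\beta=c\varepsilon$, where $\varepsilon=\min(1,\kappa-1)$. Then $\psi/|\psi|$ is an $\varepsilon/8$-approximation. Rescaled as in the proof of Theorem 1, it has bandwidth $(h,\kappa)$.

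*The bias.* On $U$, (10) gives $|\psi|=1+\beta\chi_Uq_U+O(\beta^2)$. For small $\beta$, therefore,
$$\int H_U=\beta-\beta\int\chi_U^2q_U+O(\beta^2)\ge\beta/10,\qquad\|H_U\|_2\le2.$$
Lemma 12 applies with $b=\beta/20$. ∎

### C.4 Proof of Part 2 with $b=1-C\kappa^{-n/2}$

Let $\phi$ be a $\frac12$-approximation. Its kernel satisfies $\frac12k\le g\le\frac32k$, and $|\phi(x)-\phi(y)|^2\asymp\min(1,d)$. We fix a small constant $\eta=\eta(n)>0$ and take $D$ large. Put $\varrho=\sqrt D$ and $\lambda=\eta D^{-n/2}$.

Let $\chi_U$ be 1-Lipschitz with values in $[0,1]$, equal to one on the ball $B(z_U,2\varrho)$ and to zero outside $B(z_U,2\varrho+1)$. Define
$$A_U=B(z_U,\varrho),\quad P_U=U\setminus B(z_U,2\varrho+1),\quad F_U^+=\lambda1_{P_U},\quad F_U^-=1_{A_U}/|A_U|.$$
Take $F_U=F_U^+-F_U^-$, so that $\int F_U\chi_U=-1$.

*Short distances.* The bounds on $g$ give $|\int F_U^+\phi|\asymp\eta$ and $|\int F_U^-\phi|\le CD^{-n/4}$. So $|w_U|\asymp\eta$ for large $D$. It follows that $|\zeta|\le C\eta$ and
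$$|\zeta(x)-\zeta(y)|\le C\eta\min(1,d)\le C\eta|\phi(x)-\phi(y)|.$$
For small $\eta$, (6) and (9) show that the kernel $\bar g$ of $\psi/|\psi|$ satisfies
$$1-\bar g\asymp\min(1,d). \tag{11}$$

*Lower envelope.* Let $t=|y-z_U|\ge2\varrho$. Then $k*F_U^-(y)\le e^{\varrho-t}$. The set $P_U$ contains the unit ball centered at distance $2\varrho+2$ from $z_U$ in the direction of $y$. Hence $k*F_U^+(y)\ge c\lambda e^{2\varrho-t}$. For large $D$, we get
$$k*F_U^+\ge10\,k*F_U^-\qquad\text{outside }B(z_U,2\varrho).$$
Inside this ball, $\chi_U=1$ and $k*F_U^-\le CD^{-n/2}$. Using $\frac12k\le g\le\frac32k$, we conclude that $\langle w_U,\phi(y)\rangle\ge-CD^{-n/2}\chi_U(y)$ for all $y$. Likewise, for $U\ne U'$,
$$\langle w_U,w_{U'}\rangle\ge\Big(\frac12-\frac3{10}\Big)\int F_U^+\,(k*F_{U'}^+)\ge0.$$
For large $D$, these bounds give
$$\langle\psi(x),\psi(y)\rangle-g(x,y)\ge\sum_U\chi_U(x)\chi_U(y)\big(|w_U|^2-CD^{-n/2}\big)\ge0.$$
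Thus $\bar g\ge e^{-d}/8$. Using (11) for small $d$, we get $\bar g\ge e^{-C_2d}$ for all $d$.

*Upper envelope.* The vector $\psi(x)$ is the integral of $\phi$ against a signed measure of total variation at most $CD^{n/2}$, supported within distance $\sqrt nD$ of $x$. Hence $\bar g\le CD^ne^{2\sqrt nD-d}$, which is at most $e^{-d/2}$ for $d\ge C'D$. For $d\le C'D$, (11) gives $\bar g\le e^{-cd/D}$. After enlarging $C_2$, we have $\bar g\le e^{-d/(C_2D)}$ for all $d$.

Choose $D=\kappa/C_2^2$ and $R=C_2D/h$. The rescaled model then has bandwidth $(h,\kappa)$. If this $D$ is not large enough for the estimates above, the claim is vacuous for a suitable $C$.

*The bias.* We have $H_U=\lambda$ on $P_U$, $|H_U|\le2/|A_U|$ on $A_U$, and $H_U=0$ elsewhere. Also $|A_U|\asymp D^{n/2}$ and $|P_U|=D^n-O(D^{n/2})$. Therefore
$$\frac{\int H_U}{|U|^{1/2}\|H_U\|_2}\ge\frac{\lambda|P_U|-2}{D^{n/2}\sqrt{\lambda^2|P_U|+4/|A_U|}}\ge1-CD^{-n/2}.$$
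Lemma 12 completes the proof. ∎
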